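# The Accumulation Error of Order-of-Magnitude Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian network is abstracted into kappa ranks using a real number $\epsilon$, a value of rank $k$ can have a probability far above $\epsilon^k$. Goldszmidt asked how this error depends on the structure of the network. We answer the question for the prior probability of a target node, in the worst case over all tables and all ranks. The error factor is at most $N$, a weighted count of the node sets within which every node has a directed path to the target. We prove this by showing that $N$ is exactly the largest number of minimal explanations that the graph admits. On polytrees the worst-case factor equals $N$. On every graph it is at least $N^{1/4}$ for propositional variables, and at least $N^{1/5}$ for arbitrary finite domains. It follows that if a graph guarantees an error factor of at most $A$, then cutset conditioning computes the exact probability with at most $A^4$ subproblems.

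## 1 Introduction

The kappa calculus [11] replaces products of probabilities by sums of ranks, and sums of probabilities by minima. Goldszmidt [7] introduced *Predict*, a fast algorithm for networks quantified with ranks, and proposed using it to decide which values are improbable enough to be pruned from a numerical computation. A variant was later used for real-time decisions [3].

The calculus is justified when its parameter $\epsilon$ is infinitesimal [13]. Pruning requires a real $\epsilon$, and then many unlikely worlds can add up to a likely event. Darwiche and Goldszmidt [4] and Henrion et al. [8] compared ranks with probabilities through examples and experiments. Goldszmidt observed that long paths and large families both increase the discrepancy, and left its characterization in terms of network structure as an open problem [7, Sections 4 and 5]. The only general bounds that we know of count all worlds, or all sets of surprising table entries, and make no use of how the nodes are connected.

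We characterize the worst-case factor $A$ by which the probability of a value can exceed $\epsilon^\kappa$, where $\kappa$ is its rank. The relevant property of the graph is its number of *trunks*: sets of nodes that contain the target, and within which every node can reach the target. If the variables are propositional and there are $N$ trunks, then

$$N^{1/4}\le A\le N,$$

with $A=N$ on polytrees. Size, longest path and number of parents do not determine the error. Two polytrees can agree on all three while one has a quadratic error and the other an exponential one.

The lower bound limits what can be proved about ranks as estimates. Whenever the graph alone guarantees a polynomial error factor, exact inference is already polynomial.

Section 2 defines the error and the trunks. Section 3 proves the upper bound, and Section 4 constructs quantifications with large error. Section 5 draws the consequences for approximate inference and for *Predict*. Section 6 discusses related techniques and the questions that remain.

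## 2 Rankings, Networks, and the Error

Let $\Gamma$ be a directed acyclic graph with $n$ nodes and a *target* $t$. We consider prediction without evidence. Nodes with no directed path to $t$ affect neither its probabilities nor its ranks, so we assume that they have been removed. Paths are always directed.

Node $v$ has parents $\pi(v)$ and takes values in $\{0,\dots,d_v-1\}$, where $d_v\ge2$. We regard these domains as part of $\Gamma$, and call $\Gamma$ *propositional* if every $d_v=2$. A *row* of $v$ is an instantiation of $\pi(v)$, and a quantification gives a distribution of $v$ for each row. A *world* is an instantiation of all nodes.

Fix $0<\epsilon<1/\max_v d_v$. Following [7, Definition 7], a table entry $p$ receives the integer rank $K$ for which

$$\epsilon^{K+1}<p\le\epsilon^K,$$

and a zero entry receives rank $\infty$. By the choice of $\epsilon$, each row has an entry of rank zero. The rank $\kappa(\omega)$ of a world is the sum of the ranks of its $n$ entries, and $\kappa(t=c)$ is the least rank of a world with $t=c$.

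**Definition 1 (Accumulation error.)** *The accumulation error of $\Gamma$ is*

$$A(\Gamma)=\sup\frac{P(t=c)}{\epsilon^{\kappa(t=c)}},$$

*where the supremum is over all quantifications and all values $c$ of positive probability.*

Our main bounds on $A(\Gamma)$ are the same for every permitted $\epsilon$. The error in the other direction is much simpler, and is treated in Section 5.3.

### 2.1 Trunks

**Definition 2 (Trunks.)** *A trunk is a set $S$ of nodes that contains $t$ and in which every node other than $t$ has a child in $S$. Let $C(\Gamma)$ be the number of trunks, and let*

$$N(\Gamma)=\sum_{S\text{ a trunk}}\ \prod_{v\in S\setminus\{t\}}(d_v-1).$$

For propositional networks $N(\Gamma)=C(\Gamma)$. We will need a second description of these numbers.

**Definition 3 (Free sets.)** *Let $Z$ be a set of nodes with $t\notin Z$. A node $v$ is cut off by $Z$ if every path from $v$ to $t$ contains a node of $Z$ other than $v$. The set $Z$ is free if it cuts off none of its own nodes.*

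**Definition 4 (Admissible vectors.)** *For an integer vector $e=(e_v)_{v\ne t}$ with $0\le e_v<d_v$, let $Z(e)=\{v:e_v=d_v-1\}$, and let $|e|$ be the number of nonzero entries. The vector is admissible if $e_v=0$ for every $v$ cut off by $Z(e)$. The number of admissible vectors with $|e|\le j$ is denoted $N_j(\Gamma)$.*

**Lemma 1** *There are $C(\Gamma)$ free sets and $N(\Gamma)$ admissible vectors.*

*Proof.* Given a trunk $S$, let $Z$ consist of the nodes outside $S$ that have a child in $S$. This set is free. A path to $t$ that starts outside $S$ meets $Z$, so $S$ can be recovered as the set $S(Z)$ of nodes having a path to $t$ disjoint from $Z$. Conversely, for any free $Z$ the set $S(Z)$ is a trunk, and the nodes outside it with a child in it are exactly those of $Z$. This gives a bijection between trunks and free sets.

If $e$ is admissible, then $Z(e)$ is free. A free set $Z$ cuts off exactly the nodes outside $S(Z)\cup Z$. Thus an admissible vector with $Z(e)=Z$ is specified by choosing $e_v\in\{0,\dots,d_v-2\}$ for each $v\in S(Z)\setminus\{t\}$. Summing over $Z$ gives $N(\Gamma)$. ∎

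## 3 Bounding the Error

**Theorem 1** *For every quantification of $\Gamma$, if $\kappa(t=c)=k<\infty$, then*

$$P(t=c)\ \le\sum_{e\text{ admissible}}\epsilon^{\max(k,|e|)}\ \le\ N(\Gamma)\,\epsilon^k. \qquad (1)$$

*In particular, $A(\Gamma)\le N(\Gamma)$.*

We first count the minimal ways in which $t=c$ can occur, and then apply a union bound.

### 3.1 Minimal Explanations

Choose a *default* value $g_v(\rho)$ for each row $\rho$ of each node $v$. A *fault* is a triple $(v,\rho,a)$ with $a\ne g_v(\rho)$. Let $F(\omega)$ be the set of faults $(v,\rho,a)$ such that $\omega$ assigns $\rho$ to $\pi(v)$ and $a$ to $v$. A world can be reconstructed from its faults by visiting the nodes in topological order, so distinct worlds have distinct fault sets.

**Definition 5 (Minimal explanations.)** *A world $\omega$ with $t=c$ is a minimal explanation if no world $\omega'$ with $t=c$ has $F(\omega')\subsetneq F(\omega)$.*

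In a network with loops, a fault in one branch can change which rows, and hence which defaults, apply in another. The branches therefore cannot be counted separately. We use a dimension argument instead.

**Theorem 2** *For every choice of defaults and every $j\ge0$, at most $N_j(\Gamma)$ minimal explanations of $t=c$ have $j$ or fewer faults. The maximum total number of minimal explanations, over all choices of defaults, is exactly $N(\Gamma)$.*

*Proof.* Let $M$ be the set of minimal explanations with at most $j$ faults. Regard its members as points with real coordinates $x_v$, $v\ne t$. Every real function of a set of these coordinates can be written as a polynomial in them, since the domains are finite.

Fix a topological order of the nodes. Order monomials lexicographically, with later nodes more significant. This is a well-ordering that respects multiplication. If $h$ is a polynomial in variables that precede $v$, then the leading monomial of $x_v-h$ is $x_v$.

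Call a monomial *reducible* if it is the leading monomial of a polynomial that vanishes on $M$. Multiples of reducible monomials are reducible. On $M$, a reducible monomial equals a linear combination of smaller monomials. By induction, the irreducible monomials span all real functions on $M$, so there are at least $|M|$ of them.

The polynomial $\prod_{a=0}^{d_v-1}(x_v-a)$ shows that $x_v^{d_v}$ is reducible. It therefore suffices to show that a monomial $x^e$ with all $e_v<d_v$ is reducible in each of the following cases.

*Case 1: $|e|>j$.* Choose a set $U$ of $j+1$ nodes with $e_v>0$. Every world in $M$ takes its default value at some node of $U$. Hence

$$\prod_{v\in U}\bigl(x_v-g_v(x_{\pi(v)})\bigr)$$

vanishes on $M$. Its leading monomial is $\prod_{v\in U}x_v$, which divides $x^e$.

*Case 2: $e$ is not admissible.* Choose $z$ with $e_z>0$ that is cut off by $Z(e)$, and put $Y=Z(e)\setminus\{z\}$. Let $B$ be the set of nodes all of whose paths to $t$ meet $Y$. Then $Y\cup\{z\}\subseteq B$ and $t\notin B$. Moreover, every child of a node in $B\setminus Y$ lies in $B$.

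For $v\in B$, let $h_v$ be the value that $v$ would take if all nodes in $B$ followed their defaults while all other nodes kept their values. Formally, $h_v$ is $g_v$ evaluated at $h_u$ for parents $u\in B$ and at $x_u$ for parents $u\notin B$. It is a function of variables that precede $v$. For $1\le i<d_v$, so is $h_{v,i}=(h_v+i)\bmod d_v$. Write each of these functions as a polynomial in those variables, and set

$$Q=(x_z-h_z)\prod_{u\in Y}\ \prod_{i=1}^{d_u-1}(x_u-h_{u,i}).$$

The leading monomial of $Q$ is $x_z\prod_{u\in Y}x_u^{d_u-1}$, which divides $x^e$.

Suppose that $Q(\omega)\ne0$ for some $\omega\in M$. Then at $\omega$ we have $x_z\ne h_z$, and $x_u=h_u$ for every $u\in Y$. Let $\omega'$ give each $v\in B$ the value $h_v$, and agree with $\omega$ elsewhere. It has no faults in $B$. The parents of a node outside $B$ lie outside $B$ or in $Y$, so such a node has the same row and the same value in both worlds. Consequently $\omega'$ has $t=c$ and $F(\omega')\subseteq F(\omega)$. The worlds differ at $z$, so the inclusion is strict. This contradicts minimality. Hence $Q$ vanishes on $M$, which proves the bound.

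For the last statement, rename the values of $t$ so that $c=1$, and make every default zero. There are $N(\Gamma)$ worlds with $t=1$ whose nonzero nodes form a trunk. Let $\omega$ be one of them, and suppose that $\omega'$ has $t=1$ and $F(\omega')\subseteq F(\omega)$. Each nonzero node of $\omega'$ has a fault, and so has the same value and row as in $\omega$. Working back from $t$, we find that this applies to every node of the trunk. Thus $F(\omega')=F(\omega)$, and $\omega$ is minimal. ∎

### 3.2 From Explanations to Probabilities

*Proof of Theorem 1.* Draw a value for every row, independently across rows, in two steps. First draw a default from the distribution of the row conditioned on its values of rank zero. Then, independently, either replace the default by a value $a$ of positive rank, with probability $P(a\mid\rho)$ for each such $a$, or keep it. The result has the distribution of the row. Reading the drawn values in topological order therefore produces a world with distribution $P$.

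Condition on the defaults, and let $\Phi$ be the random set of replacements. The faults of the resulting world belong to $\Phi$. If this world has $t=c$, then $\Phi\supseteq F(\omega)$ for some minimal explanation $\omega$.

For a fixed $\omega$, this inclusion is possible only if all its faults have positive rank. In that case $\kappa(\omega)\ge\max(k,|F(\omega)|)$. The probability of the inclusion is the product of the entries of the faults, which is at most $\epsilon^{\kappa(\omega)}$ because defaults have rank zero. Hence

$$P(t=c\mid\text{defaults})\le\sum_{\omega\text{ minimal}}\epsilon^{\max(k,|F(\omega)|)}.$$

List the minimal explanations by increasing $|F(\omega)|$ and the admissible vectors by increasing $|e|$. By Theorem 2, the $i$th explanation has at least as many faults as the $i$th vector has nonzero entries. The sum above is therefore at most the sum in Eq. 1. Averaging over the defaults and applying Lemma 1 completes the proof. ∎

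## 4 Quantifications with Large Error

A *spanning tree* $T$ of $\Gamma$ is obtained by keeping one outgoing arc at every node other than $t$. Any quantification of $T$ gives a quantification of $\Gamma$ whose tables ignore the remaining arcs.

### 4.1 Polytrees

The procedure in Figure 1 makes all trunks of a spanning tree tie for the least rank.

> PROCEDURE *Tie*
>
> **Input:** A spanning tree $T$ and an integer $L\ge1$.
> **Output:** A quantification of $T$.
>
> 1. Let $K_v$ be $L$ times the number of nodes with a path to $v$ in $T$, including $v$.
> 2. For each node $v$ and each row, let $R$ be the set of parents of $v$ in $T$ that are nonzero in that row. Give each nonzero value of $v$ probability $\epsilon^{K_v-\sum_{u\in R}K_u}$. Give the remaining probability to zero.
>
> END *Tie*

Figure 1: *A quantification under which all trunks are equally surprising.*

**Theorem 3** *For every spanning tree $T$ of $\Gamma$, we have $A(\Gamma)\ge N(T)$.*

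*Proof.* Every exponent in Step 2 is at least $L$. The value zero thus has probability at least $1-(d_v-1)\epsilon^L>\epsilon$, and has rank zero.

Consider a world with $t=1$ whose set of nonzero nodes is $S$. Each $u\in S$ contributes $K_u$ to its rank, and this contribution is cancelled exactly when the child of $u$ in $T$ belongs to $S$. The rank is therefore at least $K_t$, with equality exactly when $S$ is a trunk of $T$. There are $N(T)$ worlds with equality. It follows that $\kappa(t=1)=K_t$ and

$$P(t=1)\ge N(T)\,\epsilon^{K_t}\prod_v\bigl(1-(d_v-1)\epsilon^L\bigr).$$

Now let $L$ tend to infinity. ∎

**Corollary 1** *Suppose that every node has a unique path to $t$, as in a polytree. Then $A(\Gamma)=N(\Gamma)=a_t$, where*

$$a_v=\prod_{u\in\pi(v)}\bigl(1+(d_u-1)a_u\bigr). \qquad (2)$$

*Proof.* Here $\Gamma$ is its own spanning tree, so Theorems 1 and 3 give $A(\Gamma)=N(\Gamma)$. A trunk with target $v$ is formed by choosing, independently for each parent $u$, either nothing or a trunk with target $u$. This gives Eq. 2. ∎

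### 4.2 Networks with Loops

The trunks of a general network are spread over many spanning trees. We show that one tree always has a fixed power of their number.

**Theorem 4** *Every network satisfies $N(\Gamma)^{1/5}\le A(\Gamma)\le N(\Gamma)$. Every propositional network satisfies $A(\Gamma)\ge N(\Gamma)^{1/4}$.*

Corollary 1 covers $n=1$, so assume that $n\ge2$. Call an arc $u\to v$ *sole* if $v$ is the only child of $u$. Let $s_v$ be the number of nodes with a path of sole arcs to $v$, including $v$. A *tip* is a node with no incoming sole arc, and a *fork* is a node with at least two children. Write $r$ for the number of tips and $m$ for the number of forks.

There are $n-1-m$ sole arcs, so $r\ge m+1$. The target is not a tip, since it is the only child of the node just before it in topological order.

**Lemma 2** *There is a free set with at least $r/3$ nodes.*

*Proof.* Form an undirected graph on the tips as follows. For each fork whose children are all tips, join two of those children. By Turán's theorem [12], a graph with $r$ vertices and at most $m$ edges has an independent set $Z$ of size at least $r^2/(r+2m)$. This is at least $r/3$.

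Every node other than $t$ has a child outside $Z$: it has either a child that is not a tip, or two children that were joined. Following such children leads from any node of $Z$ to $t$ without meeting $Z$ again. ∎

**Lemma 3** *For every free set $Z$, some spanning tree $T$ satisfies*

$$C(T)\ge w(Z),\qquad\text{where } w(Z)=\prod_{z\in Z}(1+s_z).$$

*Proof.* Let $S=S(Z)$. For each node of $S\cup Z$ other than $t$, keep an arc into $S$. For each remaining node other than $t$, keep any outgoing arc.

Let $T_z$ be the subtree of nodes that reach $z$ in the resulting tree. For $z\in Z$, these subtrees are disjoint from each other and from $S$. A spanning tree contains every sole arc, so $T_z$ has at least $s_z$ nodes. It therefore has at least $s_z$ trunks with target $z$, one of each size. For each $z$, add to $S$ either nothing or one of these trunks. This produces at least $w(Z)$ distinct trunks of $T$. ∎

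*Proof of Theorem 4.* Let $W$ be the maximum of $w(Z)$ over free sets. Lemmas 2 and 3 and Theorem 3 give

$$2^{r/3}\le W\le A(\Gamma). \qquad (3)$$

Select one incoming sole arc at every node that is not a tip. The selected arcs partition the nodes into $r$ paths, along each of which $s_v$ strictly increases. Since $\sum_{i\ge2}i^{-3}<0.21<(\ln2)/3$, we obtain

$$\frac{C(\Gamma)}{W^3}\le\sum_{Z\text{ free}}w(Z)^{-3}\le\prod_v\bigl(1+(1+s_v)^{-3}\bigr)\le\exp\Bigl(r\sum_{i\ge2}i^{-3}\Bigr)\le2^{r/3}\le W.$$

Thus $C(\Gamma)\le A(\Gamma)^4$, which settles the propositional case.

In general, put $D=\prod_{v\ne t}(d_v-1)$. The set of all nodes is a trunk of every spanning tree, so Theorem 3 gives $D\le A(\Gamma)$. Hence $N(\Gamma)\le D\,C(\Gamma)\le A(\Gamma)^5$. The upper bound on $A(\Gamma)$ is Theorem 1. ∎

The number of tips, which can be found in linear time, gives a coarser estimate.

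**Corollary 2** *A propositional network with $n\ge2$ nodes and $r$ tips satisfies*

$$2^{r/3}\le A(\Gamma)\le(1+n/r)^r.$$

*Proof.* The lower bound is Eq. 3. A free set contains at most one node from each of the $r$ paths above. If these paths have $n_1,\dots,n_r$ nodes, then $C(\Gamma)\le\prod_i(1+n_i)\le(1+n/r)^r$. ∎

### 4.3 A Fixed Rank

The ranks used by *Tie* are large. To measure the error at a prescribed rank $k$, define

$$A_k(\Gamma)=\limsup_{\epsilon\to0}\ \sup\{P(t=c)/\epsilon^k:\kappa(t=c)=k\}.$$

Eq. 1 gives $A_k(\Gamma)\le N_k(\Gamma)$. For bounded domains with at least three values, this is tight up to a factor $2^{O(k)}$ on every graph.

**Theorem 5** *If $3\le d_v\le d$ for all $v$, and $1\le k\le n/2$, then*

$$\Bigl\lfloor\frac{n}{2k}\Bigr\rfloor^k\le A_k(\Gamma)\le N_k(\Gamma)\le\Bigl(\frac{3dn}{k}\Bigr)^k.$$

*Proof.* The last inequality follows from $N_k(\Gamma)\le d^k\sum_{j\le k}\binom nj$.

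For the first, put $s=\lfloor n/(2k)\rfloor$ and process a spanning tree in topological order. Node $v$ receives from each parent in the tree an *open set* of fewer than $s$ nodes, and adds $\{v\}$ as a further piece. While its pieces have total size at least $s$, it combines some whole pieces into a *group* of between $s$ and $2s-1$ nodes and sets that group aside. The remaining pieces form its own open set. Since $(k-1)(2s-1)+(s-1)<n$, at least $k$ groups are formed. Select $k$ of them.

Give each node of a selected group an independent coin that succeeds with probability $\epsilon$. Let $v=0$ if some selected group formed in the subtree of $v$ has no success. Otherwise, let $v=2$ if its open set contains a success, and $v=1$ if it does not. At $t$, report 1 in place of 2.

The value of a node is determined by its own coin and the values of its parents. This defines a quantification with entries in $\{0,\epsilon,1-\epsilon,1\}$. A world of finite rank $j$ can be produced with $j$ successes, and $j$ successes produce a world of rank at most $j$. Finally, $t=1$ exactly when every selected group has a success. Hence $\kappa(t=1)=k$ and

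$$P(t=1)\ge\bigl(1-(1-\epsilon)^s\bigr)^k.$$

After division by $\epsilon^k$, the right side tends to $s^k$. ∎

The construction also shows that the error is not confined to rare events. If $s\ge\ln(2k)/\epsilon$, it assigns rank $k$ to a value of probability at least $1/2$.

## 5 Consequences for Approximate Inference

### 5.1 Path Length and Number of Parents

We can now give the exact worst case for the two parameters singled out in [7].

**Corollary 3** *Among propositional networks with at most $q$ parents per node and at most $h$ nodes on any path, the largest accumulation error is $b_h$, where $b_1=1$ and $b_{h+1}=(1+b_h)^q$.*

*Proof.* In any network, a trunk with target $v$ is the union of $\{v\}$ and, for each parent $u$, either nothing or a trunk with target $u$. Induction gives $C(\Gamma)\le b_h$. By Corollary 1, the complete $q$-ary tree has error $b_h$. ∎

For example, the complete binary tree on 31 nodes has error 458,329, while the chain on 31 nodes has error 31.

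These parameters say little about an individual network. Consider two propositional polytrees. In the first, two chains of $h-1$ nodes feed the target. The second is a chain of $h$ nodes in which every node but the first has an additional root parent. For $h\ge2$, both have $2h-1$ nodes, a longest path of $h$ nodes, and a maximum of two parents. By Eq. 2, their errors are $h^2$ and $3\cdot2^{h-1}-2$.

### 5.2 Ranks and Cutset Conditioning

The purpose of rank-based pruning in [7] is to avoid evaluating all the subproblems of cutset conditioning [10]. On graphs that guarantee a small accumulation error, there are few subproblems to begin with.

**Corollary 4** *Cutset conditioning on the forks computes $P(t=c)$ exactly with at most $A(\Gamma)^4$ polytree subproblems. For propositional networks, at most $A(\Gamma)^3$ are needed.*

*Proof.* The earliest node of an undirected cycle has two outgoing arcs on that cycle. The forks therefore form a loop cutset. Since $m<r$, Eq. 3 gives $2^m\le A(\Gamma)^3$. For general domains, $d_v\le2(d_v-1)$ shows that the forks have at most $2^mD\le A(\Gamma)^4$ instantiations. ∎

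The temporal networks used for plan evaluation in [7] have many loops. If each of $H$ time slices contains a node with two children that lead to the target, then Eq. 3 shows that the worst-case error is at least $2^{H/3}$.

### 5.3 The Output of Predict

Two other errors are relevant to *Predict*. Both have elementary bounds that do not depend on the arcs, and we record them for completeness. The constructions extend the chain and AND examples of [7] to every graph. Recall that *Predict* puts a value in $\mathrm{PlSet}(v)$ when it has rank zero in some row whose parent values belong to their own plausible sets.

**Proposition 1** *For every quantification, and every value $c$ of finite rank,*

$$P\bigl(t\notin\mathrm{PlSet}(t)\bigr)\le1-\prod_v\bigl(1-(d_v-1)\epsilon\bigr)
\qquad\text{and}\qquad
P(t=c)>\epsilon^{\kappa(t=c)+n}.$$

*On every graph, the first bound is attained and the second is approached arbitrarily closely.*

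*Proof.* If the parents of $v$ lie in their plausible sets, then each of the at most $d_v-1$ values outside $\mathrm{PlSet}(v)$ has probability at most $\epsilon$. Multiplying in topological order gives the first bound. To attain it, let $v=1$ whenever a parent is nonzero, and otherwise give each nonzero value probability $\epsilon$. Every plausible set is then $\{0\}$, and $t=0$ exactly when all nodes are zero.

For the second bound, take a world of least rank with $t=c$ and apply $p>\epsilon^{K+1}$ to its $n$ entries. To approach it, let $v=1$ with probability $p>\epsilon$ when all its parents equal 1, and let $v=0$ in all other cases. Then $\kappa(t=1)=0$ and $P(t=1)=p^n$. Let $p$ decrease to $\epsilon$. ∎

## 6 Discussion

**Related techniques.** Minimal explanations are a version, at the level of table rows, of Reiter's minimal diagnoses [14] and of minimal cut sets in reliability. Bounding a failure probability by counting cuts is a standard step, used notably by Karger [9] for the connectivity of undirected graphs. Representing tables by functions with independent noise is also standard [5].

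The leading-monomial method in Theorem 2 is the one that Anstee, Rónyai and Sali [1] connect with shattering. What is new here is the polynomial $Q$, which turns the minimality of an explanation into a restriction imposed by the graph. The bijection in Lemma 1 is an instance of the correspondence between closed sets and their extreme points in a convex geometry [6]. Lemma 2 is close in statement and method to bounds on directed trees with many leaves [2].

**Other abstractions and queries.** The bound $P(t=c)\le N(\Gamma)\epsilon^{\kappa(t=c)}$ needs only that ranks are nonnegative, that each entry of rank $K$ is at most $\epsilon^K$, and that each row has a positive entry of rank zero. It therefore holds for real-valued ranks with these properties. It also applies to an event involving several nodes, after adding a deterministic child that indicates the event. We make no claim about conditional ranks given arbitrary evidence.

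**Open questions.** For networks with loops, we have determined $\log A(\Gamma)$ only up to a constant factor, and we do not know the best exponents in Theorem 4. For propositional networks at a prescribed rank, Eq. 1 gives an upper bound, but we have not proved a counterpart of Theorem 5.

**Summary.** The weighted number of trunks equals the largest possible number of minimal explanations. It gives the worst-case accumulation error exactly on polytrees, and up to a fixed power on every graph. Where every loop cutset of the target's ancestors is large, any guarantee of a small error at all ranks must rely on the tables as well as the graph.
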